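\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\GBS}{\mathrm{GBS}}
\newcommand{\BO}{\mathrm{BO}}

\title{A Short Proof of Asymptotic Bayes Optimality Under Sparsity for the
Gavrilov--Benjamini--Sarkar Step-Down Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorem of
\citet{GC2026a} that the Gavrilov--Benjamini--Sarkar (GBS) step-down procedure
is asymptotically Bayes optimal under sparsity in the Gaussian two-groups
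model. The proof rests on a finite-sample comparison: with $m$ tests at level
$\alpha$, the expected number of $p$-values below a fixed threshold $t$ that
GBS fails to reject is at most $(m+1)t/\alpha$. The comparison follows from a
brief induction, and one choice of $t$ replaces the whole signal-crossing
analysis of the original proof. False discoveries are handled by a
leave-one-out identity. No concentration inequality is needed, and one argument
covers both diverging and bounded positive expected signal counts, under weaker
hypotheses than before.
\end{abstract}

\section{Introduction}

In large-scale multiple testing, a few signals have to be separated from a
great many null effects. The usual safeguard is control of the false discovery
rate (FDR), introduced by \citet{BH1995} along with their step-up procedure.
The step-down procedure of \citet{GBS2009}, referred to here as GBS, also
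controls the FDR under independence. It examines the $p$-values in increasing
order and stops at the first one that exceeds its critical constant.

FDR control says nothing about missed signals. To weigh both kinds of error,
\citet{BCFG2011} compared the Bayes risk of a procedure in a two-groups model
with the smallest possible risk, that of the Bayes Oracle. They called the
procedure asymptotically Bayes optimal under sparsity (ABOS) when the ratio
tends to one, and proved this property for the Benjamini--Hochberg procedure;
see also \citet{FB2013}. \citet{NR2012} obtained nonasymptotic oracle
inequalities for the same step-up rule.

A step-down rule has the added difficulty that one early failure prevents all
later rejections. \citet{GC2026a} overcame it and proved that GBS is ABOS. They
bound false discoveries through an inequality for shifted uniform order
statistics. They bound missed signals through three crossing lemmas, which
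involve Gaussian quantile expansions, concentration of the number of signals,
and separate Chernoff bounds for early and bulk ranks. A different argument
treats bounded expected signal counts. Crossing arguments are also used in the
subsequent work on minimaxity \citep{G2026} and on one-factor dependence
\citep{GC2026b}. The false-discovery bound had been obtained earlier, by
optional stopping, in \citet[Theorem~8]{BJ2017}. The main task in simplifying
the proof is therefore to deal with the missed signals.

We do so by pooling null and non-null $p$-values. The pooled values are i.i.d.\
with a nonincreasing density. A first-moment bound then limits the expected
number of them that lie below a fixed threshold and escape rejection
(Corollary~\ref{cor:type2}). This comparison, and the resulting proof of ABOS,
are the contribution of the present article.

The two lemmas behind it are not claimed as new, although we prove both in
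full. Lemma~\ref{lem:type1} is the false-discovery bound just mentioned. Its
proof adapts the leave-one-out calculation that \citet[Appendix~B.3]{DDR2017}
use for the FDR, which has antecedents in \citet{GBS2009} and \citet{RW2009}.
For uniform variables, Lemma~\ref{lem:line} is Doob's maximal inequality for
the classical reverse martingale $U_{(j)}/j$. It is a linear bound on the
empirical distribution function, of the kind studied by \citet{SW1978,SW1986}.
We prove it by conditioning on the largest observation, a device familiar from
\citet{Simes1986} and \citet{BH1995}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:risk} states the
two error bounds and deduces the theorem, and Section~\ref{sec:discussion}
explains where the savings come from. The error bounds are proved in the
Appendix.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{The Gaussian Two-Groups Model}

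We scale the known noise variance to one and write $u_m>0$ for the prior
variance of a non-null mean. After the means are integrated out, the model
consists of i.i.d.\ pairs $(\nu_i,X_i)$, $1\le i\le m$, with
\[
\nu_i\sim\mathrm{Bernoulli}(p_m),\qquad
X_i\mid\nu_i\sim N(0,1+\nu_iu_m),\qquad 0<p_m<1.
\]
We observe the $X_i$ and test $H_{0i}:\nu_i=0$. An index with $\nu_i=1$ is a
signal. The likelihood ratio of signal to null is
\begin{equation}\label{eq:LR}
L_m(x)=\frac1{\sqrt{1+u_m}}\exp\left\{\frac{u_mx^2}{2(1+u_m)}\right\}.
\end{equation}

Let $\bar\Phi$ be the standard normal survival function. The $p$-value
$P_i=2\bar\Phi(|X_i|)$ is uniform on $(0,1)$ given $\nu_i=0$. Its marginal
density at the point $2\bar\Phi(x)$, $x>0$, is therefore $1-p_m+p_mL_m(x)$.
Since $L_m$ increases and $\bar\Phi$ decreases on $(0,\infty)$,
\begin{equation}\label{eq:monotone}
P_1,\dots,P_m\ \text{are i.i.d.\ with a nonincreasing density on }(0,1).
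\end{equation}

\subsection{Bayes Risk and the Oracle}

A rule that rejects $V_m$ true nulls and misses $T_m$ signals has Bayes risk
\[
R_m=\delta_{0,m}\E V_m+\delta_{A,m}\E T_m,
\]
where $\delta_{0,m},\delta_{A,m}>0$ are the two losses. Put
$\delta_m=\delta_{0,m}/\delta_{A,m}$ and $f_m=(1-p_m)/p_m$. The loss is
additive and the pairs are independent, so the risk is minimized by rejecting
$H_{0i}$ when $L_m(X_i)>\delta_mf_m$. By \eqref{eq:LR}, this Bayes Oracle
rejects when
\[
\frac{X_i^2}{1+u_m}>w_m,\qquad
w_m=\frac{\log\{(1+u_m)f_m^2\delta_m^2\}}{u_m}.
\]
For a signal, $X_i^2/(1+u_m)$ has the $\chi_1^2$ distribution, whose
distribution function we denote by $\Psi$. Counting only the signals that the
Oracle misses, we find that its risk satisfies
\begin{equation}\label{eq:oracle}
R_m^{\BO}\ge mp_m\delta_{A,m}\Psi(w_m).
\end{equation}

\subsection{The Asymptotic Framework}

All limits are taken as $m\to\infty$. We use the regime of \citet{BCFG2011},
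with the expected number of signals bounded away from zero.

\begin{assumption}\label{ass:regime}
With $v_m=u_mf_m^2\delta_m^2$,
\[
p_m\to0,\qquad \liminf mp_m>0,\qquad u_m\to\infty,\qquad
\frac{\log v_m}{u_m}\to C\in(0,\infty).
\]
\end{assumption}

Under this assumption,
\begin{equation}\label{eq:w}
w_m=\frac{\log v_m+\log(1+1/u_m)}{u_m}\to C.
\end{equation}
A procedure is ABOS if $R_m/R_m^{\BO}\to1$.

\subsection{The GBS Procedure}

At level $\alpha_m\in(0,1)$, the critical constants are
\[
c_j=\frac{j\alpha_m}{m+1-j(1-\alpha_m)},\qquad 1\le j\le m.
\]
Order the $p$-values as $P_{(1)}<\dots<P_{(m)}$; ties have probability zero.
GBS rejects the hypotheses with the $D_m$ smallest $p$-values, where
\[
D_m=\max\{0\le k\le m:\ P_{(j)}\le c_j\text{ for all }1\le j\le k\}.
\]
From now on $V_m$ and $T_m$ are the error counts of GBS, and $R_m^{\GBS}$ is
its risk. The constants satisfy $0<c_1<\dots<c_m<1$ and
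\begin{equation}\label{eq:constants}
\frac{c_j}{1-c_j}=\frac{j\alpha_m}{m+1-j},\qquad\quad
c_j\ge\frac{j\alpha_m}{m+1}.
\end{equation}
The identity will control $V_m$, and the inequality will control $T_m$.

\section{Bayes Risk Analysis of the GBS Procedure}
\label{sec:risk}

The bounds in the first two subsections hold for every $m$ and all parameter
values. Limits enter only in Section~\ref{sec:main}.

\subsection{The Type-I Error Component}

Leaving out one null $p$-value at a time gives
$\E V_m\le\alpha_m\E(D_m+1)$, and hence the following bound.

\begin{lemma}\label{lem:type1}
The number of false discoveries of GBS satisfies
\[
\E V_m\le\frac{\alpha_m}{1-\alpha_m}(mp_m+1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.

\subsection{The Type-II Error Component}

The next lemma bounds the probability that a step-down rule with linear
critical constants stops before it has rejected an entire sample.

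\begin{lemma}\label{lem:line}
Let $a,t>0$ and $n\ge0$, and let $Y_1,\dots,Y_n$ be i.i.d.\ on $(0,t)$ with a
nonincreasing density. Then their order statistics satisfy
\[
\PP\bigl(Y_{(j)}>ja\text{ for some }1\le j\le n\bigr)\le\frac{t}{(n+1)a}.
\]
\end{lemma}

We apply it to the $p$-values below $t$. If there are $n$ of them, stopping
early loses at most $n$ rejections, and this factor is absorbed by the $n+1$ in
the denominator. Thus nothing needs to be known about the distribution of $n$.

\begin{corollary}[Comparison with a fixed threshold]\label{cor:type2}
For every $t\in(0,1)$, the expected number of indices $i$ such that $P_i\le t$
and GBS does not reject $H_{0i}$ is at most $(m+1)t/\alpha_m$. Hence
\begin{equation}\label{eq:type2}
\E T_m\le mp_m\,\PP(P_1>t\mid\nu_1=1)+\frac{(m+1)t}{\alpha_m}.
\end{equation}
\end{corollary}

Both statements are proved in Appendix~\ref{app:proofs}.

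\subsection{Main Results}
\label{sec:main}

\begin{theorem}[ABOS of GBS]\label{thm:main}
Let Assumption~\ref{ass:regime} hold, put
$r_{\alpha_m}=\alpha_m/(1-\alpha_m)$, and suppose that
\begin{equation}\label{eq:calibration}
\alpha_m\to0,\qquad \alpha_m\delta_m\to0,\qquad
\frac{2\log(f_m/r_{\alpha_m})}{u_m}\to C.
\end{equation}
Then $R_m^{\GBS}/R_m^{\BO}\to1$.
\end{theorem}

\begin{proof}
Define $z_m>0$ by $e^{-z_m^2/2}=\alpha_mp_m$, and take $t=2\bar\Phi(z_m)$ in
\eqref{eq:type2}. The tail bound $2\bar\Phi(z)\le e^{-z^2/2}/z$ gives
$t\le\alpha_mp_m/z_m$. Also, $P_1>t$ means $X_1^2<z_m^2$. Since $m+1\le2m$,
\[
\E T_m\le mp_m\left\{\Psi\left(\frac{z_m^2}{1+u_m}\right)+\frac2{z_m}\right\}.
\]
Together with Lemma~\ref{lem:type1}, the bound \eqref{eq:oracle} and the
optimality of the Oracle, this yields
\begin{equation}\label{eq:sandwich}
\begin{split}
\Psi(w_m)&\le\frac{R_m^{\BO}}{mp_m\delta_{A,m}}
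\le\frac{R_m^{\GBS}}{mp_m\delta_{A,m}}\\
&\le\Psi\left(\frac{z_m^2}{1+u_m}\right)+\frac2{z_m}
+\frac{\alpha_m\delta_m}{1-\alpha_m}\left(1+\frac1{mp_m}\right).
\end{split}
\end{equation}
As $p_m,\alpha_m\to0$, we have $z_m\to\infty$ and
$z_m^2=2\log(f_m/r_{\alpha_m})+o(1)$, so $z_m^2/(1+u_m)\to C$. The last term of
\eqref{eq:sandwich} tends to zero because $\alpha_m\delta_m\to0$ and
$\liminf mp_m>0$. By \eqref{eq:w} and the continuity of $\Psi$, both ends of
\eqref{eq:sandwich} converge to $\Psi(C)>0$, and the theorem follows.
\end{proof}

\begin{corollary}[Polynomial sparsity]\label{cor:poly}
Fix $\beta\in(0,1]$ and $C,\delta\in(0,\infty)$. Suppose that
$p_m\asymp m^{-\beta}$, $u_m/\log m\to2\beta/C$ and $\delta_m=\delta$. Then GBS
is ABOS for all levels $\alpha_m\to0$ with $\log(1/\alpha_m)=o(\log m)$.
\end{corollary}

\begin{proof}
Here $mp_m\asymp m^{1-\beta}$ is bounded away from zero, and both $\log v_m$
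and $2\log(f_m/r_{\alpha_m})$ equal $(2\beta+o(1))\log m$. Thus
Assumption~\ref{ass:regime} and \eqref{eq:calibration} hold.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{GC2026a}, whose hypotheses
include all of ours and also require $mp_m\to\infty$ and
$\alpha_mf_m\to\infty$. Corollary~\ref{cor:poly} is their Corollary~2. Its case
$\beta=1$ contains their Theorem~2, in which $mp_m\to\lambda\in(0,\infty)$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The original proof shows that, with high probability, GBS reaches a rank close
to $\{1-\Psi(C)\}mp_m$. That requires control of the signal count and estimates
of the alternative distribution that are uniform over all earlier ranks. The
risk, however, involves only expectations. Corollary~\ref{cor:type2} bounds the
relevant expectation without asking which rank is reached. The alternative
distribution is then evaluated at a single point, no division into early and
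bulk ranks arises, and bounded signal counts need no separate treatment. The
proof also gives the explicit finite-sample bound \eqref{eq:sandwich}.

\citet{GC2026a} ask which other critical sequences lead to ABOS. The argument
supplies a sufficient condition. Under the hypotheses of
Theorem~\ref{thm:main}, consider a step-down rule with nondecreasing constants
$d_j$ such that
\[
\frac{j\alpha_m'}{m+1}\le d_j\le c_j\quad(1\le j\le m),\qquad
0<\alpha_m'\le\alpha_m,\qquad \log\frac{\alpha_m}{\alpha_m'}=o(u_m).
\]
It rejects a subset of what GBS rejects, so the bound of Lemma~\ref{lem:type1}
holds for it. Corollary~\ref{cor:type2} holds with $\alpha_m'$ in place of
$\alpha_m$, since only the linear lower bound on the constants enters its
proof. Defining $z_m$ through $\alpha_m'$ changes $z_m^2$ by $o(u_m)$, so this
rule is ABOS as well.

The comparison relies on \eqref{eq:monotone}. We make no claim about the
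fixed-mean and dependent models of \citet{G2026} and \citet{GC2026b}, where the
$p$-values are not i.i.d.

\appendix
\section*{Appendix}
\section{Proofs of the Error Bounds}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:type1}}

\begin{proof}
For each $i$, let $J_i$ be the smallest $j\ge1$ such that fewer than $j$ of the
values $P_k$, $k\ne i$, are at most $c_j$. There are only $m-1$ such values, so
$J_i\le m$. The threshold $\tau_i=c_{J_i}$ is independent of $(\nu_i,P_i)$.

If $P_i>\tau_i$, restoring $P_i$ does not change the number of $p$-values in
$[0,c_j]$ for any $j\le J_i$. The first $j$ with $P_{(j)}>c_j$ is then $J_i$,
and every rejected $p$-value is below $\tau_i$. Hence
\begin{equation}\label{eq:loo}
P_i>\tau_i\quad\Longrightarrow\quad
J_i=D_m+1\ \text{ and }\ H_{0i}\text{ is not rejected}.
\end{equation}
Given $\tau_i$ and $\nu_i=0$, the variable $P_i$ is uniform. Therefore
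\[
\E V_m\le\E\sum_{i=1}^m(1-\nu_i)\ind\{P_i\le\tau_i\}
=\E\sum_{i=1}^m(1-\nu_i)\frac{\tau_i}{1-\tau_i}\ind\{P_i>\tau_i\}.
\]
By \eqref{eq:loo} and \eqref{eq:constants}, the last sum has at most $m-D_m$
nonzero terms, each equal to $\alpha_m(D_m+1)/(m-D_m)$. In particular, it
vanishes when $D_m=m$. Since $D_m\le V_m+\sum_i\nu_i$,
\[
\E V_m\le\alpha_m\E(D_m+1)\le\alpha_m(\E V_m+mp_m+1),
\]
which rearranges to the claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:line}}

\begin{proof}
We use induction on $n$, for all $t$ and all nonincreasing densities at once.
Call the event $B$. It is empty when $n=0$.

Let $n\ge1$. Given $Y_{(n)}=x$, the lower order statistics are those of $n-1$
i.i.d.\ variables whose density is the original one restricted to $(0,x)$ and
renormalized. That density is again nonincreasing. Thus
\[
\PP(B\mid Y_{(n)}=x)\le\frac{x}{na}.
\]
Indeed, if $x\le na$, only the indices $j\le n-1$ can produce $B$, and this is
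the induction hypothesis. If $x>na$, the right side exceeds one.

The distribution function of $Y_1$ is concave on $[0,t]$, so
$\PP(Y_1\le x)\ge x/t$ there. Consequently
\[
\PP(B)\le\frac{\E Y_{(n)}}{na}
\le\frac1{na}\int_0^t\bigl\{1-(x/t)^n\bigr\}\,dx=\frac{t}{(n+1)a}.\qedhere
\]
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:type2}}

\begin{proof}
Put $a=\alpha_m/(m+1)$, so that $c_j\ge ja$ by \eqref{eq:constants}. Let
$I=\{i:P_i\le t\}$, and let $W$ be the number of $i\in I$ for which $H_{0i}$ is
not rejected. Condition on $I$ alone, and write $n=|I|$. By
\eqref{eq:monotone}, the values $P_i$, $i\in I$, are then i.i.d.\ with a
nonincreasing density on $(0,t)$. Their order statistics are
$P_{(1)},\dots,P_{(n)}$.

If $P_{(j)}\le ja$ for every $j\le n$, then $D_m\ge n$ and $W=0$. In any case
$W\le n$. Lemma~\ref{lem:line} therefore gives
\[
\E(W\mid I)\le n\cdot\frac{t}{(n+1)a}\le\frac ta=\frac{(m+1)t}{\alpha_m},
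\]
which proves the first assertion. Taking expectations in
$T_m\le\sum_i\nu_i\ind\{P_i>t\}+W$ gives \eqref{eq:type2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benditkis and Janssen(2017)]{BJ2017}
Benditkis, J. and Janssen, A. (2017). Finite sample bounds for expected number
of false rejections under martingale dependence with applications to FDR.
\emph{Electronic Journal of Statistics}, 11:1827--1857. Numbering as in
arXiv:1608.02743.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing. \emph{Journal of the Royal
Statistical Society, Series B}, 57:289--300.

\bibitem[Bogdan et~al.(2011)]{BCFG2011}
Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J.~K. (2011). Asymptotic
Bayes-optimality under sparsity of some multiple testing procedures.
\emph{Annals of Statistics}, 39:1551--1579.

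\bibitem[D\"ohler et~al.(2017)]{DDR2017}
D\"ohler, S., Durand, G., and Roquain, E. (2017). Improving the
Benjamini--Hochberg procedure for discrete tests. arXiv:1706.08250.

\bibitem[Frommlet and Bogdan(2013)]{FB2013}
Frommlet, F. and Bogdan, M. (2013). Some optimality properties of FDR
controlling rules under sparsity. \emph{Electronic Journal of Statistics},
7:1328--1368.

\bibitem[Gavrilov et~al.(2009)]{GBS2009}
Gavrilov, Y., Benjamini, Y., and Sarkar, S.~K. (2009). An adaptive step-down
procedure with proven FDR control under independence. \emph{Annals of
Statistics}, 37:619--629.

\bibitem[Ghosh(2026)]{G2026}
Ghosh, P. (2026). Sharp asymptotic minimaxity of the
Gavrilov--Benjamini--Sarkar step-down testing procedure in sparse Gaussian
sequence models. arXiv:2607.05893.

\bibitem[Ghosh and Chakrabarti(2026a)]{GC2026a}
Ghosh, P. and Chakrabarti, A. (2026a). Asymptotic Bayes optimality under
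sparsity of the Gavrilov--Benjamini--Sarkar step-down testing procedure.
arXiv:2607.03719.

\bibitem[Ghosh and Chakrabarti(2026b)]{GC2026b}
Ghosh, P. and Chakrabarti, A. (2026b). Asymptotic Bayes optimality of sparse
multiple testing procedures under one-factor dependence. arXiv:2611.13928.

\bibitem[Neuvial and Roquain(2012)]{NR2012}
Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for
classification under sparsity. \emph{Annals of Statistics}, 40:2572--2600.

\bibitem[Roquain and van~de Wiel(2009)]{RW2009}
Roquain, E. and van~de Wiel, M.~A. (2009). Optimal weighting for false
discovery rate control. \emph{Electronic Journal of Statistics}, 3:678--711.

\bibitem[Shorack and Wellner(1978)]{SW1978}
Shorack, G.~R. and Wellner, J.~A. (1978). Linear bounds on the empirical
distribution function. \emph{Annals of Probability}, 6:349--353.

\bibitem[Shorack and Wellner(1986)]{SW1986}
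Shorack, G.~R. and Wellner, J.~A. (1986). \emph{Empirical Processes with
Applications to Statistics}. Wiley, New York.

\bibitem[Simes(1986)]{Simes1986}
Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of
significance. \emph{Biometrika}, 73:751--754.

\end{thebibliography}

\end{document}
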